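# The Hausdorff moment problem without error bars

Claude

*Autonomous unpublished manuscript*

*Abstract:* A function on $[-1,1]$ is to be estimated from one noisy measurement of each of its moments. Every measurement has its own variance, and the variances are arbitrary and unknown. We determine the minimax risk over a Sobolev ball for every sequence of known variances, up to constants depending only on the smoothness. We then show that a single estimator, which knows none of the variances, attains this risk for all sequences at once. The reason is that independent errors are very unlikely to imitate the moments of a smooth function on a large set of orders. A variant of the estimator also adapts, with high probability, to the smoothness.

*Key words and phrases:* Hausdorff moment problem, minimax estimation, unknown heteroscedasticity, Müntz–Jackson theorem, Blaschke products.

*MSC 2020 Subject Classification:* 62G05, 62C20, 44A60, 41A30.

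## 1. Introduction

Recovering a function on a bounded interval from its moments is a classical ill-posed problem. For deterministic errors of known size, Sobolev smoothness gives only logarithmic stability (see Talenti (1987) and Gerth, Hofmann, Hofmann and Kindermann (2021)). Goldenshluger and Spokoiny (2004) considered random errors in the reconstruction of planar shapes. Pham Ngoc (2007) studied functions on $[-1,1]$ whose moments carry independent Gaussian errors of a common known size $\varepsilon$. For smoothness $r$, that paper obtains the rate $(\log(1/\varepsilon))^{-2r}$ with a truncated Legendre series, and it mentions heteroscedastic noise as a further direction.

We ask whether the sizes of the errors need to be known at all. Suppose that we receive a table of moments without error bars. Some entries may be exact, some correct to a few digits and some worthless, in an arbitrary pattern. Each moment is measured once, so there are no replicates from which to estimate its variance. How much is lost compared with a statistician who knows all the variances?

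For simpler problems the loss can be large. Chierichetti, Dasgupta, Kumar and Lattanzi (2014) showed that, in estimating a common Gaussian mean, ignorance of the variances can cost a polynomial factor. For later work on means and linear regression, see Compton and Valiant (2024) and Compton and Schramm (2026).

We prove that in the moment problem only a constant factor is lost, uniformly over all sequences of variances. This requires knowing the minimax risk for an arbitrary sequence, which we also determine. To our knowledge both results are new. As an example, let each moment independently have noise level $\varepsilon$ with probability $p$, and noise level $1$ otherwise. The optimal rate is then $(\log(1/\varepsilon))^{-2rp}$. It is attained without knowing $\varepsilon$, $p$ or the accurate entries, however small $p$ is.

When each moment is either exact or missing, our formula for the risk is a form of the Müntz–Jackson theorem of Newman (1965) and Bak and Newman (1972). The use of Mellin transforms and Blaschke products comes from that theory. Known noise levels are dual to restrictions on the coefficients of approximating polynomials. For such restrictions, Stafney (1967) and Khavinson (1969) proved density theorems, and Bak, von Golitschek and Leviatan (1977) obtained rates.

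Our estimator follows the consensus principle of Fischler and Bolles (1981): it seeks a smooth function that reproduces as much of the table as possible. The main new step is to show that no set of orders, however it is chosen from the data, produces a false consensus.

Section 2 describes the model and the estimator and states the results. Section 3 proves them, and Section 4 concludes. Three deterministic lemmas are proved in the Appendix.

## 2. Statement of the problem

**2.1 The model.** We observe
$$y_k=\mu_k(f)+\zeta_k,\qquad \mu_k(f)=\int_{-1}^1x^kf(x)\,dx,\qquad \zeta_k=\sigma_k\xi_k,\qquad k=0,1,\dots,$$
where the $\xi_k$ are independent standard Gaussian variables. The sequence $\sigma=(\sigma_k)$ takes arbitrary values in $[0,\infty]$. The value $\sigma_k=\infty$ means that $y_k$ is missing, and we then put $\zeta_k=0$.

Let $\|\cdot\|$ be the norm of $L^2[-1,1]$, and let $\theta_l$ be the coefficients of $f$ in the orthonormal Legendre basis. For $r>0$ and integers $n\ge0$, put
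$$\|f\|_r^2=\sum_{l\ge0}(l+1)^{2r}\theta_l^2,\qquad E_n(f)^2=\sum_{l\ge n}\theta_l^2 .$$
Thus
$$E_n(f)\le (n+1)^{-r}\|f\|_r. \tag{2.1}$$
We work on the Sobolev ball $W_r=\{f:\|f\|_r\le1\}$. Other radii are obtained by rescaling $\sigma$. The benchmark is the minimax risk
$$\mathcal R(\sigma)=\inf_{\bar f}\ \sup_{f\in W_r}\mathbb E_f\|\bar f-f\|^2,$$
where the estimator $\bar f$ may depend on $\sigma$.

Let $\Lambda_0$ and $\Lambda_1$ be the even and the odd nonnegative integers, and let $f_0,f_1$ be the even and odd parts of $f$. The moments with orders in $\Lambda_i$ depend only on $f_i$. Write $\lambda_k=k+\frac12$. For a finite set $S\subset\Lambda_i$, let $S_{>k}=\{j\in S:j>k\}$ and define
$$w(S)=\sum_{k\in S}\frac2{\lambda_k},\qquad N(S)=e^{w(S)},\qquad V(S)=\max_{k\in S}\ \sigma_k\,N(S_{>k})^{\lambda_k},$$
with $V(\emptyset)=0$. We call $w(S)$ the *weight* of $S$.

Exact moments with orders in $S$ resolve $f_i$ up to a Legendre degree of order $N(S)$. The quantity $V(S)$ measures the amplified noise. In particular, the accuracy needed from a moment depends on which higher moments are used with it. The rate will be
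$$\Delta_r(\sigma)=\max_{i=0,1}\ \inf_{S\subset\Lambda_i\text{ finite}}\ \max\{N(S)^{-r},\,V(S)\}. \tag{2.2}$$

**2.2 The estimation procedure.** We estimate $f_0$ and $f_1$ separately. A function $g$ of parity $i$ *fits* a finite set $S\subset\Lambda_i$ of observed orders if $\mu_k(g)=y_k$ for all $k\in S$. Let $g_S$ be the function of least norm $\|\cdot\|_r$ that fits $S$. Call $S$ *feasible* if $\|g_S\|_r\le2$, and put
$$\hat N=\sup\{N(S):S\text{ feasible}\}\in[1,\infty].$$

If $\hat N<\infty$, let $\hat f_i=g_S$ for a feasible $S$ with $N(S)\ge\hat N/2$. If $\hat N=\infty$, choose feasible sets $S_j$ with $N(S_j)\ge j$, and let $\hat f_i$ be the $L^2$ limit of $g_{S_j}$, or $0$ if there is no limit. To make all choices measurable, we always take the first candidate in a fixed enumeration. Finally, $\hat f=\hat f_0+\hat f_1$. No noise level enters this definition.

**Theorem 1.** *For every $r>0$ there is a constant $C$, depending only on $r$, such that for every sequence $\sigma$,*
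$$\sup_{f\in W_r}\mathbb E_f\|\hat f-f\|^2\le C\,\Delta_r(\sigma)^2 .$$

Knowledge of $\sigma$ does not improve this order.

**Theorem 2.** *For every $r>0$ there is a constant $c>0$, depending only on $r$, such that $\mathcal R(\sigma)\ge c\,\Delta_r(\sigma)^2$ for every sequence $\sigma$.*

At a fixed confidence level, the smoothness and the radius may be unknown as well.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is an estimator $\tilde f$, depending only on $\alpha$, with the following property. For every $\sigma$ and $f$, with probability at least $1-\alpha$,*
$$\|\tilde f-f\|\le C(r,\alpha)\,L\,\Delta_r(\sigma/L)$$
*simultaneously for all $r,L>0$ such that $\|f\|_r\le L$.*

Formula (2.2) gives the following explicit rates, all attained by $\hat f$.

**Corollary.**

*(a) If $\sigma$ is nondecreasing and $n=\inf\{k\ge1:\sigma_k>e^{-k}\}$, then $\mathcal R(\sigma)\asymp n^{-2r}$.*

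*(b) Let $G$ contain each order independently with probability $p\in(0,1]$. Suppose that $\sigma_k=\varepsilon$ on $G$ and $\sigma_k\ge1$ elsewhere. For almost every $G$, $\mathcal R(\sigma)\asymp(\log(1/\varepsilon))^{-2rp}$ as $\varepsilon\to0$, with constants depending also on $G$.*

*(c) Fix $\beta>0$. If $\sigma_k=\lambda_k^{-\beta\lambda_k}$ for $k<n$ and the other moments are missing, then $\mathcal R(\sigma)\asymp n^{-2r\beta/(1+\beta)}$ as $n\to\infty$.*

*(d) $\mathcal R(\sigma)=0$ if and only if*
$$\sum_{k\in\Lambda_i:\ \sigma_k\le\rho^k}\frac1{k+1}=\infty\qquad\text{for } i=0,1\text{ and every }\rho\in(0,1).$$

Constant $\sigma$ in (a) gives the rate of Pham Ngoc (2007). The lower bound there treats the errors in Legendre coordinates as independent, although they are correlated. Our proof does not use that reduction.

## 3. Proofs

It suffices to treat one parity $i$. From now on all functions have this parity, all orders belong to $\Lambda_i$, and $\Delta$ denotes the corresponding infimum in (2.2). Constants $C,c$ depend at most on $r$. They are absolute in statements that do not involve $r$.

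A single order has weight at most $4$. For $J_n=\{k\in\Lambda_i:k<n\}$ with $n\ge1$, comparison with an integral gives
$$N(J_n)\asymp n,\qquad N(S_{>k})\le n/\lambda_k\quad(k\in S\subset J_n). \tag{3.1}$$

We use the Mellin transform
$$h^*(z)=2\int_0^1h(x)x^{z-1/2}dx,\qquad\text{so that}\qquad h^*(\lambda_k)=\mu_k(h).$$
By the Paley–Wiener theorem, it is an isometry from the (complex) $L^2$ functions of parity $i$ onto the Hardy space $H^2$ of the right half-plane, normed by
$$\|F\|^2=\frac1{4\pi}\int_{\operatorname{Re}z=0}|F(z)|^2|dz|.$$
We use this norm for all functions on the imaginary axis. The transform of $x^k$ is $2/(z+\lambda_k)$, and $\|(z\pm\lambda_k)^{-1}\|\le1$. By the Cauchy–Schwarz inequality,
$$|F(z)|\le\|F\|\,(\operatorname{Re}z)^{-1/2}\qquad(F\in H^2). \tag{3.2}$$
Finally, let
$$B_S(z)=\prod_{k\in S}\frac{\lambda_k-z}{\lambda_k+z}.$$
Its modulus is $1$ on the imaginary axis and at most $1$ to the right of it.

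**3.1 Proof of Theorem 1.** We show that every smooth function fitting a set of large weight is close to $f$ (Lemmas 1 and 2), and that such a function exists (Lemma 3). Put
$$a_k(S)=\frac{\zeta_k}{B_S'(\lambda_k)}\quad(k\in S),\qquad F_S(z)=\sum_{k\in S}\frac{a_k(S)}{z-\lambda_k}.$$
Let $Q_S$ be the orthogonal projection onto the span of $\{x^k:k\in S\}$. The function $B_SF_S$ is a linear combination of the $(z+\lambda_k)^{-1}$, $k\in S$, and takes the value $\zeta_k$ at $\lambda_k$. Hence, if $\mu_k(h)=\zeta_k$ on $S$, then
$$(Q_Sh)^*=B_SF_S,\qquad \|Q_Sh\|=\|F_S\|. \tag{3.3}$$
Moreover,
$$a_k(S\setminus U)=a_k(S)B_U(\lambda_k)\qquad(U\subset S,\ k\in S\setminus U). \tag{3.4}$$
Therefore deleting orders increases neither $\|F_S\|$ nor any remaining $|a_k(S)|$.

For a power of two $K$, let $q=\lceil K^{1/2}\rceil$. Let $\Omega_K$ be the event that there exist a finite set $S$ and a number $t=e^\tau$, $\tau\in\mathbb Z$, such that:

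(i) $\|F_S\|\le t$;

(ii) $|a_k(S)|\le t/k^2$ for every $k\in S$ with $k\ge K$;

(iii) $|a_k(S)|>t\exp(K^{0.95})$ for at least $q$ orders $k\in S\cap[K/2,K)$.

**Lemma 1.** *There is an absolute constant $K_0$ such that $\mathbb P(\Omega_K)\le e^{-K}$ for all $K\ge K_0$ and all $\sigma$.*

**Proof.** Throughout, $K$ is sufficiently large. There are infinitely many sets $S$, so a direct union bound is impossible. We will show that (i)–(iii) force $q$ near-cancellations, in which the orders beyond $K^{1.2}$ enter only through their total weight.

*Step 1: removing the terms of high order.* Let $S,t$ satisfy (i)–(iii), and let $T$ consist of $q$ orders as in (iii). For $k\in T$, put
$$S^k=(S\setminus T)\cup\{k\},\qquad D=S^k\cap[0,K),\qquad F(z)=\sum_{j\in D}\frac{a_j(S^k)}{z-\lambda_j}.$$
By (i) and (ii), $\|F\|\le t+t\sum_{j\ge K}j^{-2}\le2t$. Both $F(-z)$ and $B_D(z)F(z)$ belong to $H^2$, with norm at most $2t$.

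For distinct orders $j,k<K$ we have $|\lambda_j-\lambda_k|/(\lambda_j+\lambda_k)\ge1/K$. In particular, $|B_D'(\lambda_k)|\ge K^{-K}$. Using (iii) and (3.4) for the lower bound, and (3.2) applied to $B_DF$ at $\lambda_k$ for the upper bound, we get
$$tK^{-q}\exp(K^{0.95})\le|a_k(S^k)|\le2tK^K. \tag{3.5}$$

On the right half of the circle $|z|=K^{1.1}$,
$$|B_D(z)|^{-1}\le\Big(\frac{1+K^{-0.1}}{1-K^{-0.1}}\Big)^K\le\exp(3K^{0.9}).$$
Applying (3.2) to $B_DF$ on this half and to $F(-z)$ for the other half gives
$$|F(z)|\le2t\exp(3K^{0.9})\,|\operatorname{Re}z|^{-1/2}\qquad(|z|=K^{1.1}). \tag{3.6}$$

*Step 2: removing the factors of high order.* Split $S$ into $I=S\cap[0,K^{1.2})$ and $U=S\setminus I$. Choose $v\in K^{-2}\mathbb Z$ with $|v-w(U)|\le K^{-2}$, and put $R(z)=e^{vz}B_U(z)$. On the disc $|z|\le K^{1.1}$, the function $B_U$ has no zeros or poles, and
$$\log B_U(z)=-w(U)z+O\Big(|z|^3\sum_{j\in U}\lambda_j^{-3}\Big).$$
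Since $\sum_{j\in U}\lambda_j^{-3}\le CK^{-2.4}$, it follows that
$$\big|\log|R(z)|\big|\le CK^{0.9}\qquad(|z|\le K^{1.1}). \tag{3.7}$$

Write $I^k=(I\setminus T)\cup\{k\}$ and define
$$X_k=\sum_{j\in I^k,\ j<K}e^{v\lambda_j}a_j(I^k),\qquad Y_k=e^{v\lambda_k}a_k(I^k).$$
By (3.4), $e^{v\lambda_j}a_j(I^k)=R(\lambda_j)a_j(S^k)$. The residue theorem, (3.6) and (3.7) give
$$|X_k|=\frac1{2\pi}\Big|\oint_{|z|=K^{1.1}}R(z)F(z)\,dz\Big|\le t\exp(CK^{0.9}),$$
because the singularity in (3.6) is integrable on the circle. On the other hand, (3.5) and (3.7) give
$$t\exp(K^{0.95}/2)\le|Y_k|\le t\exp(K^2).$$
With $\gamma=\exp(-K^{0.95}/4)$, we conclude that for all $k\in T$,
$$\tau\le\log|Y_k|\le\tau+K^2\qquad\text{and}\qquad|X_k|\le\gamma|Y_k|. \tag{3.8}$$
These conditions involve only $I,T,v,\tau$ and the errors.

*Step 3: counting.* There are at most $3^{K^{1.2}+1}$ pairs $T\subset I$. Fix one, and fix two orders $k_1,k_2\in T$. Condition on all errors except those indexed by $T'=T\setminus\{k_1,k_2\}$. We may assume $\zeta_{k_1}\zeta_{k_2}\ne0$, since otherwise (3.8) fails.

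The difference $\log|Y_{k_1}|-\log|Y_{k_2}|$ is an affine function of $v$ whose slope has modulus at least $2$. The first condition in (3.8), for $k_1$ and $k_2$, therefore confines $v$ to an interval of length $K^2$. For each $v$ it confines $\tau$ to an interval of the same length. At most $4K^6$ pairs $(v,\tau)$ remain.

Fix such a pair and let $k\in T'$. Then $Y_k$ is a fixed nonzero multiple of $\zeta_k$. The difference $X_k-Y_k$ is fixed by the conditioning, since it involves no order in $T$. Thus (3.8) requires
$$\zeta_k\neq0\qquad\text{and}\qquad|\zeta_k-b_k|\le\gamma|\zeta_k|$$
for a fixed number $b_k$. Whatever $\sigma_k$ is, this confines $\log|\xi_k|$ to an interval of length $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. The density of $\log|\xi_k|$ is at most $1/2$, so the probability is at most $2\gamma$. These events are conditionally independent for $k\in T'$. Hence
$$\mathbb P(\Omega_K)\le3^{K^{1.2}+1}\cdot4K^6\,(2\gamma)^{q-2}\le\exp(CK^{1.2}-cK^{1.45})\le e^{-K}.\qquad\square$$

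**Lemma 2.** *There is a random variable $M\ge1$, depending only on the errors, with $\mathbb P(M>x)\le Ce^{-cx}$ and the following property. For every finite $S$, every $g\in L^2$ fitting $S$ and every integer $0\le n\le N(S)/M$,*
$$\|g-f\|\le4E_n(g-f).$$

**Proof.** Take $K_0$ to be a large power of two. Let $m\ge K_0$ be the least power of two such that no $\Omega_K$ with $K>m$ occurs. By Lemma 1, $\mathbb P(m>x)\le2e^{-x}$ for $x\ge K_0$.

Let $h=g-f$, so that $\mu_k(h)=\zeta_k$ on $S$. We may assume $h\ne0$. Choose $t=e^\tau$, $\tau\in\mathbb Z$, with $\|h\|\le t<e\|h\|$. By (3.3), every subset of $S$ satisfies (i).

We thin $S$ in stages. The stages are indexed by the powers of two $K$, starting above $\max(S\cup\{m\})$ and decreasing to $2m$. At the start of stage $K$ the current set will satisfy (ii), which is vacuous at the first stage. Stage $K$ consists of two operations.

First, delete the orders $k\in[K/2,K)$ with $|a_k|>t\exp(K^{0.95})$. Since $\Omega_K$ does not occur, there are fewer than $q$ of them.

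Second, delete orders $\ge K/2$, largest first, until the weight removed by this operation reaches $4K^{-0.05}$ or no such order remains. If $k\in[K/2,K)$ survives, then (3.4) and Lemma 4 of the Appendix show that its new coefficient satisfies
$$|a_k|\le t\exp\big(K^{0.95}-4K^{-0.05}\lambda_k\big)\le t\exp(-K^{0.95})\le t/k^2.$$
Thus (ii) now holds with $K/2$ in place of $K$.

Stage $K$ removes weight at most $12K^{-0.05}$, and these amounts have a bounded sum over the powers of two. After the last stage, delete all orders below $m$. By (3.1), the remaining set $S'$ satisfies $N(S')\ge N(S)/(Cm)$. By (3.3),
$$\|Q_{S'}h\|=\|F_{S'}\|\le t\sum_{k\ge m}k^{-2}\le\|h\|/4.$$
Lemma 6 of the Appendix gives $\|h\|\le2\|Q_{S'}h\|+2E_n(h)$ whenever $n\le\eta N(S')$, where $\eta$ is an absolute constant. The assertion follows with $M=Cm/\eta$. $\square$

Put $Z=\sum_k2^{-k}|\xi_k|$.

**Lemma 3.** *For every $\delta>\Delta$ there are a finite set $S$ and a function $g$ fitting $S$ such that*
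$$\|g-f\|_r\le1,\qquad N(S)^{-r}\le C(1+Z)\,\delta .$$

**Proof.** Choose $S^\circ$ with $V(S^\circ)\le\delta$ and $N(S^\circ)\ge\delta^{-1/r}$. All its moments are observed. Let $u\ge8e$ be a number to be fixed below.

If $\delta^{-1/r}<u$, take $S=\emptyset$. Otherwise, delete the orders of $S^\circ$, largest first, until the remaining set satisfies $N(S)\le\delta^{-1/r}/u$. In both cases,
$$N(S)\ge e^{-4}\delta^{-1/r}/u,\qquad N(S_{>k})\le N(S^\circ_{>k})/u\quad(k\in S).$$
With the functions $\psi_S$ of Lemma 5 of the Appendix, define
$$g=f+\sum_{k\in S}\zeta_k\,\frac{\psi_{S\setminus\{k\}}}{\mu_k(\psi_{S\setminus\{k\}})}.$$
Then $g$ fits $S$, and Lemmas 4 and 5 give
$$\|g-f\|_r\le CN(S)^r\sum_{k\in S}|\xi_k|\,\sigma_k\big(4eN(S_{>k})\big)^{\lambda_k}\le Cu^{-r}\sum_{k\in S}|\xi_k|\Big(\frac{4e}u\Big)^{\lambda_k}\le C_1u^{-r}Z.$$
Take $u=\max\{8e,(C_1Z)^{1/r}\}$. $\square$

We can now prove Theorem 1. If $f\in W_r$, the set in Lemma 3 is feasible. Letting $\delta\downarrow\Delta$ gives $\hat N^{-r}\le C(1+Z)\Delta$.

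For any feasible $S$ we have $\|g_S-f\|_r\le3$. Lemma 2 with $n=\lfloor N(S)/M\rfloor$, together with (2.1), gives
$$\|g_S-f\|\le12\,(M/N(S))^r.$$
Whether $\hat N$ is finite or not, it follows that almost surely
$$\|\hat f-f\|\le CM^r(1+Z)\,\Delta .$$
All moments of $M$ and $Z$ are bounded uniformly in $\sigma$. Squaring and applying the Cauchy–Schwarz inequality completes the proof. $\square$

**3.2 Proof of Theorem 2.** We may assume $\Delta>0$. Put $\delta=\Delta/2$ and fix an integer $K$. Build a set $S$ by going through the orders $k\le K$ in decreasing order, and including $k$ exactly when
$$\sigma_kN(S_{>k})^{\lambda_k}\le\delta .$$
Then $V(S)\le\delta<\Delta$, so the definition of $\Delta$ forces $N(S)^{-r}>\delta$. By Lemma 5, the function $h_K=c_0\delta\,\psi_S$ belongs to $W_r$ for a constant $c_0\in(0,1]$ depending only on $r$.

The moments of $h_K$ vanish on $S$. If $k\le K$ was rejected, Lemmas 4 and 5 give
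$$|\mu_k(h_K)|\le2^{-k}\delta\,N(S_{>k})^{-\lambda_k}\le2^{-k}\sigma_k .$$
Since $W_r$ is compact in $L^2$, a subsequence of $(h_K)$ converges to some $h\in W_r$. It satisfies $\|h\|=c_0\delta$ and $|\mu_k(h)|\le2^{-k}\sigma_k$ for every $k$. Its moments of the other parity vanish.

The Kullback–Leibler divergence between the laws of the data under $h$ and under $0$ is therefore at most $\frac12\sum_k4^{-k}\le\frac23$. Exact and missing moments contribute nothing to it. By Pinsker's inequality, the total variation distance is at most $3^{-1/2}$. The two-point bound (see Tsybakov (2009), Chapter 2) yields
$$\mathcal R(\sigma)\ge\tfrac18\big(1-3^{-1/2}\big)\|h\|^2\ge c\Delta^2.\qquad\square$$

**3.3 Proof of Theorem 3.** We combine Lemma 2 with a comparison rule in the manner of Goldenshluger and Lepski (2011). Choose $A$, depending only on $\alpha$, so that $\mathbb P(M\le A,\ Z\le A)\ge1-\alpha/2$ for every $\sigma$.

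Consider the countably many pairs $a=(S_a,n_a)$, where $S_a$ is a finite set of observed orders and $n_a$ is an integer with $0\le n_a\le N(S_a)/A$. Among the functions fitting $S_a$ that minimize $E_{n_a}$, let $g_a$ be the one of least $L^2$ norm. Put
$$\rho_a=E_{n_a}(g_a),\qquad \kappa_a=\rho_a+\sup_{b:\ n_b\ge n_a}\big(\|g_a-g_b\|-4\rho_b\big)_+ .$$
If $\inf_a\kappa_a>0$, let $\tilde f=g_b$ for some $b$ with $\kappa_b\le2\inf_a\kappa_a$. Otherwise, let $\tilde f$ be the limit of $g_b$ along a sequence with $\kappa_b\to0$. This limit exists because $\|g_a-g_b\|\le4(\kappa_a+\kappa_b)$.

Suppose that $M\le A$ and $Z\le A$. By Lemma 2, every $a$ satisfies
$$\|g_a-f\|\le4\rho_a+4E_{n_a}(f),\qquad\text{and hence}\qquad\kappa_a\le5\rho_a+8E_{n_a}(f).$$
If $n_b\ge n_a$, then $\|g_b-f\|\le4\kappa_b+4E_{n_a}(f)$. If $n_b<n_a$, then $\|g_b-g_a\|\le\kappa_b+4\rho_a$. In both cases,
$$\|g_b-f\|\le4\kappa_b+8\rho_a+4E_{n_a}(f).$$
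Consequently $\|\tilde f-f\|\le C(\rho_a+E_{n_a}(f))$ for every $a$.

Now let $\|f\|_r\le L$ and $\delta>\Delta_r(\sigma/L)$. After rescaling, Lemma 3 gives a function $g$ fitting a set $S$, with $\|g\|_r\le2L$ and $N(S)^{-r}\le C(1+A)\delta$. Take $a=(S,\lfloor N(S)/A\rfloor)$. By (2.1),
$$\rho_a+E_{n_a}(f)\le E_{n_a}(g)+E_{n_a}(f)\le3L\,(A/N(S))^r\le CA^r(1+A)L\delta .$$
Let $\delta\downarrow\Delta_r(\sigma/L)$ and add the estimators of the two parities. $\square$

**3.4 Proof of the Corollary.** By Theorems 1 and 2, it suffices to evaluate $\Delta$. The empty set gives $\Delta\le1$, so for lower bounds we need only consider sets with $V(S)<1$. For such a set and any $k\in S$,
$$N(S)\le e^4\,N(S\cap[0,k))\,\sigma_k^{-1/\lambda_k}. \tag{3.9}$$
For upper bounds we use (3.1) and the inequality $(n/\lambda)^\lambda\le e^{n/e}$.

(a) If $n=\infty$, all moments are exact and $\Delta=0$. If $2\le n<\infty$, then $V(J_n)\le e^{1-n+n/e}$, so $\Delta\le Cn^{-r}$. This bound is trivial for $n=1$. Conversely, either $S\subset J_n$, or (3.9) applies to the least $k\ge n$ in $S$, for which $\sigma_k^{-1/\lambda_k}\le e$. In both cases $N(S)\le Cn$.

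(b) Let $n=\lceil\log(1/\varepsilon)\rceil$. The condition $V(S)<1$ forces $S\subset G$. The argument of (a), with $G\cap J_n$ in place of $J_n$, gives $\Delta\asymp N(G\cap J_n)^{-r}$. The series $\sum_k(\mathbf 1_{k\in G}-p)/\lambda_k$ has independent centred terms with summable variances, so it converges almost surely. Hence $N(G\cap J_n)\asymp n^p$.

(c) Let $b=n^{1/(1+\beta)}$. The set $S=\{k\in J_n:\lambda_k\ge2b\}$ has $N(S)\asymp n/b$ and $V(S)\le2^{-2b}$. Conversely, let $V(S)<1$ and $k=\min S$. Then (3.1) and (3.9) give $N(S)\le e^4\min(n/\lambda_k,\lambda_k^\beta)\le e^4n/b$.

(d) Suppose that the series converges for some $\rho$. Applying (3.9) to the least $k\in S$ with $\sigma_k>\rho^k$, if there is one, shows that $N(S)$ is bounded. Thus $\Delta>0$.

Suppose instead that all the series diverge. Given $A\ge1$ and $k_0$, choose $S$ among the orders $k\ge k_0$ with $\sigma_k\le(2e^4A)^{-k}$, in such a way that $A\le N(S)\le e^4A$. Then $V(S)\le e^2A^{1/2}2^{-k_0}$. Letting $k_0\to\infty$ and then $A\to\infty$ gives $\Delta=0$. $\square$

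## 4. Conclusion

For every sequence of noise levels, the minimax risk of the Hausdorff moment problem has the order $\Delta_r(\sigma)^2$, and this order is attained without knowing the sequence.

The proof of Theorem 1 uses only the independence of the $\xi_k$, a uniform bound on their fourth moments and a uniform bound on the densities of $\log|\xi_k|$. Some assumption on the errors is necessary. An adversary could take the moments of orders $0,1$ modulo $4$ from one function and the remaining moments from another. Either half of the table would determine its function, but no estimator could tell which half is genuine.

Our estimators search over all sets of orders, and the constant $K_0$ in Lemma 1 is very large. We do not know whether a polynomial-time procedure attains the same risk, or whether Theorem 3 holds in expectation.

## 5. Appendix

We keep the conventions of Section 3.

**Lemma 4.** *For every finite set $S$ and every order $k\notin S$,*
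$$\big(eN(S_{>k})\big)^{-\lambda_k}\le|B_S(\lambda_k)|\le N(S_{>k})^{-\lambda_k}.$$

**Proof.** Write $\lambda=\lambda_k$ and $\ell(u)=\log\frac{1+u}{1-u}$. Then
$$-\log|B_S(\lambda)|-\lambda w(S_{>k})=\sum_{j\in S,\,j<k}\ell\Big(\frac{\lambda_j}\lambda\Big)+\sum_{j\in S,\,j>k}\Big[\ell\Big(\frac\lambda{\lambda_j}\Big)-\frac{2\lambda}{\lambda_j}\Big].$$
All terms are nonnegative and increase as $\lambda_j$ approaches $\lambda$. The $\lambda_j$ lie in $\lambda+2\mathbb Z$, so the right side is at most
$$\frac\lambda2\int_0^1\ell(u)\,du+\frac\lambda2\int_0^1\frac{\ell(u)-2u}{u^2}\,du=\lambda\log2+\lambda(1-\log2)=\lambda.\qquad\square$$

**Lemma 5.** *For every finite set $S$ there is a real function $\psi_S$ such that*
$$\|\psi_S\|=1,\qquad\|\psi_S\|_r\le CN(S)^r,\qquad\mu_k(\psi_S)=d_kB_S(\lambda_k)\quad(k\in\Lambda_i),$$
*where $c4^{-k}\le d_k\le2^{-k}$.*

**Proof.** Fix a smooth function $\varphi$ of parity $i$ and norm $1$, supported in $\{1/4\le|x|\le1/2\}$ and nonnegative on $(0,1)$. Define $\psi_S$ by $\psi_S^*=B_S\varphi^*$. The first and third assertions hold with $d_k=\mu_k(\varphi)$.

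The partial fraction expansion $B_S(z)=\pm1+\sum_{j\in S}c_j/(z+\lambda_j)$ gives
$$\psi_S(x)=\pm\varphi(x)+\sum_{j\in S}c_jx^j\int_x^1\varphi(u)u^{-j-1}du\qquad(0<x<1).$$
Thus $\psi_S$ vanishes near $\pm1$ and equals a polynomial of parity $i$ near $0$. In particular, it is smooth on $[-1,1]$.

Let $s\ge0$ be an integer. Integration by parts shows that, for large $\operatorname{Re}z$,
$$(\psi_S^{(s)})^*(z)=B_S(z-s)\,(\varphi^{(s)})^*(z).$$
By analytic continuation this holds on the imaginary axis. There,
$$|B_S(z-s)|\le\prod_{j\in S}\frac{\lambda_j+s}{|\lambda_j-s|}\le C_sN(S)^s,$$
because $|\lambda_j-s|\ge1/2$ and $\log\frac{\lambda_j+s}{|\lambda_j-s|}=2s/\lambda_j+O_s(\lambda_j^{-3})$. Hence $\|\psi_S^{(s)}\|\le C_sN(S)^s$.

The Legendre polynomials are eigenfunctions of $\mathcal Lu=-((1-x^2)u')'$, with eigenvalues $l(l+1)$. For an integer $p\ge r/2$ we therefore have
$$\|\psi_S\|_{2p}\le C_p\|(1+\mathcal L)^p\psi_S\|\le C_p'N(S)^{2p}.$$
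Hölder's inequality $\|\psi_S\|_r\le\|\psi_S\|^{1-r/(2p)}\|\psi_S\|_{2p}^{r/(2p)}$ finishes the proof. $\square$

The last lemma is the form of the Müntz–Jackson theorem that we need.

**Lemma 6.** *There is an absolute constant $\eta\in(0,1)$ such that, for every finite $S$, every $h\in L^2$ and every integer $0\le n\le\eta N(S)$,*
$$\|h\|\le2\|Q_Sh\|+2E_n(h).$$

**Proof.** The case $n=0$ is trivial. Let $n\ge1$ and $J=J_n$. Let $\Gamma$ be the circle with diameter $[1/4,16n^2]$, which surrounds the points $\lambda_j$, $j\in J$. We first show that
$$|B_S/B_J|\le1/4\quad\text{on }\Gamma \tag{5.1}$$
if $\eta$ is small enough.

For $z\in\Gamma$, put
$$s=\operatorname{Re}z=\frac{|z|^2+4n^2}{16n^2+1/4},\qquad\kappa=\frac{s}{1+|z|^2/n^2}\ge\frac1{17},\qquad u_j=\frac{2s\lambda_j}{\lambda_j^2+|z|^2}.$$
Then $\log\big|\frac{\lambda_j+z}{\lambda_j-z}\big|=\operatorname{artanh}u_j\ge u_j$. For $j\in J$,
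$$u_j\le\frac{\lambda_j/2}{\lambda_j^2+1/16}+\frac{\lambda_j}{8n^2}\le\min\Big(\frac{37}{40},\frac1{\lambda_j}\Big),$$
so that $\sum_{j\in J}(\operatorname{artanh}u_j-u_j)\le C$. Also, $u_j\le2\kappa/\lambda_j$ for $j\in J$, while $u_j\ge2\kappa/\lambda_j$ for $j\notin J$. Consequently,
$$\log\Big|\frac{B_S(z)}{B_J(z)}\Big|\le C+\sum_{j\in J\setminus S}u_j-\sum_{j\in S\setminus J}u_j\le C-\kappa\big(w(S)-w(J)\big).$$
By (3.1), $w(S)-w(J)\ge\log(1/\eta)-C$. This proves (5.1).

Let $g=h-Q_Sh$. Its moments vanish on $S$, so $g^*=B_SG$ with $G\in H^2$ and $\|G\|=\|g\|$. Let $p=\sum_{j\in J}p_jx^j$. Then $H(z)=B_J(z)p^*(-z)$ belongs to $H^2$, and $\|H\|=\|p\|$. By the residue theorem and (5.1),
$$|\langle p,g\rangle|=\Big|\sum_{j\in J}p_jg^*(\lambda_j)\Big|=\frac1{4\pi}\Big|\oint_\Gamma\frac{B_S}{B_J}\,GH\,dz\Big|\le\frac1{16\pi}\oint_\Gamma|GH|\,|dz|.$$

The function $|GH|$ is bounded by the Poisson integral of its boundary values. The mean of this Poisson integral on $\Gamma$ equals its value at the centre $z_0$, which is at most $(\pi z_0)^{-1}\int_{\operatorname{Re}z=0}|GH|\,|dz|$. Since $\Gamma$ has length less than $2\pi z_0$,
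$$\oint_\Gamma|GH|\,|dz|\le2\int_{\operatorname{Re}z=0}|GH|\,|dz|\le8\pi\|g\|\|p\|.$$

Thus the projection of $g$ onto the polynomials of degree less than $n$ has norm at most $\|g\|/2\le\|h\|/2$. It follows that $\|h\|\le E_n(h)+\|Q_Sh\|+\|h\|/2$. $\square$
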